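\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cint}{\frac{1}{2\pi\mathrm i}\oint}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fy}{\mathfrak y}

\begin{document}
\begin{frontmatter}

\title{Testing for a common subspace in high-dimensional, non-normal compositional datasets with structural zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study tests of the hypothesis that groups of compositions with different structural zeros share their leading principal subspace. Porro, Rapallo and Sommariva approximated the null distribution of Schott's statistic for two logratio-normal groups with a fixed number $D$ of parts. We determine its asymptotic null distribution for several groups, with moment conditions in place of normality, when $D=o(N^{2/3})$, where $N$ is the total sample size. This range is sharp: beyond it, the size of the test based on their approximation can tend to one, even for normal data.

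We then correct the statistic by self-consistent leverage weights. The corrected statistic follows a centred weighted chi-squared law under any moment order above four, essentially whenever the sample covariance matrices are consistent in operator norm. For sub-Gaussian data, consistency means effective rank $o(N)$, and $D$ may exceed $N$. A multiplier bootstrap gives a test of exact asymptotic level, which detects subspaces whose squared distance is of larger order than $\sqrt D/N$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the comparison of principal components across groups of compositional data. A composition is a vector of $D$ proportions, and its Principal Component Analysis (PCA) is usually carried out in logratio coordinates \citep{ait83,ego03}. A \emph{structural zero} is a part that is truly absent. Groups with different structural zeros have different logratio coordinates, and it is natural to ask whether their first $K$ principal components nevertheless span the same subspace.

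For Euclidean data of fixed dimension the question goes back to \citet{krz79}. \citet{sch88} proposed a statistic $T$ that compares the leading eigenvalues of two groups with those of the pooled sample, and other tests were given by \citet{sch91} and \citet{fuj93}. The closest work to ours is \citet{prs25}, who adapted $T$ to structural zeros. Their Theorem~1 approximates its null distribution by a scaled chi-squared law with two matched moments. It treats two normal groups, and it rests on a fixed-dimensional expansion. In their simulations with Student data on 8 degrees of freedom, the resulting 5\% test rejects about 20\% of the time. Microbiome data, which motivate the problem, are rarely normal and can have very many parts.

Results in growing dimension concern other statistics. \citet{sf20} test the equality of two eigenspaces without normality, using a linear approximation of the sample projectors. \citet{flxz24} and \citet{xwf26} compare single eigenvectors with divergent eigenvalues, assuming independent scores and elliptical laws respectively; the latter need no upper moment condition. For one sample of effective rank $o(N)$, \citet{dlh26} reduce the leading eigenvalues to those of a small matrix, assuming eight moments and concentration of quadratic forms. Their remainder bound is at least as large as the fluctuations of $T$, so it does not determine its law.

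Our main contribution has three parts. First, we prove a weighted chi-squared approximation for $T$, with error tending to zero, for several non-normal groups with arbitrary zero patterns and $D=o(N^{2/3})$. Second, we show that the exponent $2/3$ cannot be increased, already in the normal model of \citet{prs25}. Third, we pass this barrier with a corrected statistic $T^\circ$ and a bootstrap test. These require neither independent scores, ellipticity, concentration of quadratic forms nor divergent eigenvalues. To our knowledge, no earlier test of a common subspace has been shown to have exact asymptotic level up to effective rank $o(N)$ in this generality.

Several ideas come from elsewhere. Contour integrals were used to debias eigenvalues by \citet{mes08}, and \citet{kol22} reduces the bias of smooth covariance functionals by the jackknife. \citet{niu25} remove the bias of a sampled inverse by reweighting with the leverage scores of the full matrix. Our equations for the weights have the form of the adaptive mean-field equations of \citet{ow01}. Interpolating between population and sample one observation at a time follows \citet{cm24} and \citet{che26}. The bootstrap is that of \citet{dm94}; its analysis uses the replacement method for quadratic forms \citep{rot79} and the two-copy argument of \citet{hoe52}.

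Section~\ref{sec:pca} fixes the setting. Section~\ref{sec:test} defines the statistics and states the results on the null distribution and on the bootstrap. Section~\ref{sec:ex} gives the example that proves sharpness, and Section~\ref{sec:disc} concludes. All proofs are in the Appendix.

\section{Principal component analysis with structural zeros}\label{sec:pca}

\subsection{Logratio coordinates}

We observe $N$ independent compositions, divided into $G\ge2$ groups with index sets $I_g$ of sizes $n_g$. Within a group they are identically distributed and have the same non-zero parts. We take isometric logratio coordinates of the non-zero parts and map them into a common space $\mathbb R^p$ by a fixed linear isometry, one for each group. The zero-padding maps of \citet{prs25} are one choice. Another, available for any zero patterns, is to pad the centred logratio vector with zeros.

The resulting vectors are $x_1,\dots,x_N$, and $g(i)$ is the group of $x_i$. In group $g$ they have an unknown mean $\theta_g$ and a covariance matrix $\Omega_g$ of rank less than $D$. We put
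\[
S_g=\sum_{i\in I_g}(x_i-\bar x_g)(x_i-\bar x_g)' .
\]
The index $0$ refers to the pooled sample:
\[
I_0=\{1,\dots,N\},\qquad n_0=N,\qquad S_0=\sum_{g=1}^GS_g,\qquad \Omega_0=\sum_{g=1}^G\frac{n_g}{N}\Omega_g .
\]

\subsection{Principal subspaces and assumptions}

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. A prime denotes transposition, without conjugation. For a symmetric matrix $S$ with eigenvalues $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$, let
\[
f(S)=\sum_{j\le K}\lambda_j(S),\qquad \gap(S)=\lambda_K(S)-\lambda_{K+1}(S).
\]
Let $P_g$ be the projector on the first $K$ eigenvectors of $\Omega_g$. With maxima over $1\le g\le G$, set
\[
\lambda=\max_g\|\Omega_g\|,\qquad r=\max_g\sum_{j>K}\lambda_j(\Omega_g),\qquad \nu^2=\max_g\sum_{j>K}\lambda_j(\Omega_g)^2 .
\]
Limits are taken as $N\to\infty$. The numbers $G$, $K$, $c>0$, $q>4$ and $\kappa$ are fixed. Everything else may depend on $N$, including $D$, the zero patterns and the distributions. For $g=1,\dots,G$ we assume:
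\begin{itemize}
\item[(A1)] $n_g\ge cN$ and $\gap(\Omega_g)\ge c\lambda>0$.
\item[(A2)] $\|v'(x_i-\theta_g)\|_{L^q}\le\kappa\,(v'\Omega_gv)^{1/2}$ for all $v\in\mathbb R^p$ and $i\in I_g$.
\item[(A3)] $\|n_g^{-1}\sum_{i\in I_g}(x_i-\theta_g)(x_i-\theta_g)'-\Omega_g\|=o_p(\lambda)$, and $\max_{i\in I_g}|x_i-\theta_g|^2=o_p(N\nu)$.
\end{itemize}

\begin{remark}
The first half of (A3) is consistency of the sample covariance. For sub-Gaussian data it holds when the effective rank $\tr\Omega_g/\lambda$ is $o(N)$ \citep{kl17}. Under (A2) alone, effective rank $o(N^{1-2/q}/\log N)$ suffices, by the inequality of \citet{rud99}. The second half follows from the first when $\nu/\lambda$ is bounded below. It also holds in factor models with $\lambda\asymp D\asymp N$ and $\nu^2\asymp r\asymp D$.
\end{remark}

\section{Hypothesis testing for a common subspace}\label{sec:test}

The hypothesis of a common principal subspace is
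\[
H_0:\ P_1=\dots=P_G .
\]
Under $H_0$ the common projector $P$ equals $P_0$, and $\gap(\Omega_0)\ge\sum_g(n_g/N)\gap(\Omega_g)$.

\begin{definition}
Schott's statistic is $T=\sum_{g=1}^Gf(S_g)-f(S_0)$.
\end{definition}

For $G=2$ this is the statistic of \citet{prs25}. In high dimension each $f(S_g)$ has a bias that depends on the whole distribution of the data. The next definition removes it.

\begin{definition}\label{def:corr}
Fix $g\in\{0,\dots,G\}$. For $i\in I_g$, let $u_i$ be $x_i$ followed by the dummy variables of the groups contained in $I_g$ (a single $1$ if $g\ge1$). Put $\Theta(z)=\diag(zI_p,0)$. Let $\widehat{\mathcal C}$ be the positively oriented circle in $\mathbb C$ whose diameter is the segment from $\{\lambda_K(S_g)+\lambda_{K+1}(S_g)\}/2$ to $2\lambda_1(S_g)$. For $z\in\widehat{\mathcal C}$, let $\widehat w(z)$ be the limit of the iteration
\begin{equation}\label{eq:iter}
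w_i\leftarrow1-w_i^2\,u_i'\Big(\Theta(z)-\sum_{j\in I_g}w_ju_ju_j'\Big)^{-1}u_i,\qquad i\in I_g,
\end{equation}
started from $w_i=1$. The corrected statistic is
\[
T^\circ=\sum_{g=1}^Gf_g^\circ-f_0^\circ,\qquad f_g^\circ=\cint_{\widehat{\mathcal C}}\sum_{i\in I_g}\frac{dz}{\widehat w_i(z)} .
\]
\end{definition}

We show that, with probability tending to one, the iteration converges geometrically and the integrand is analytic near the circle. If $T^\circ$ is undefined we set it to zero.

\begin{remark}\label{rem:inv}
At the fixed point, $1/w_i-1$ is the leverage $w_iu_i'(\Theta-\sum_jw_ju_ju_j')^{-1}u_i$. The same integral of the leverages computed with unit weights gives exactly $f(S_g)$. Shifting the groups replaces $u_i$ by $Lu_i$, for an invertible $L$ with $L\Theta L'=\Theta$, so the weights do not depend on the means. Like $T$, the statistic $T^\circ$ is invariant under rotations and homogeneous of degree two.
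\end{remark}

\subsection{Approximated null distribution without normality}

Assume $H_0$. On the space of matrices $X=(I-P)XP$, with the Frobenius inner product, consider the positive definite operators
\[
L_gX=n_g(X\Omega_g-\Omega_gX),\qquad L_0=L_1+\dots+L_G .
\]
Let $\xi_i=(I-P)(x_i-\theta_{g(i)})(x_i-\theta_{g(i)})'P$. Let $Z_1,\dots,Z_G$ be independent centred Gaussian matrices, $Z_g$ having the covariance of $\sum_{i\in I_g}\xi_i$. Define
\begin{equation}\label{eq:W}
W=\sum_{g,l=1}^G\langle Z_g,\mathcal M_{gl}Z_l\rangle,\qquad \mathcal M_{gl}=1_{\{g=l\}}L_g^{-1}-L_0^{-1}.
\end{equation}
This is a weighted sum of independent $\chi^2_1$ variables. We denote its mean by $\mu$ and its variance by $\sigma^2$, and we exclude degenerate cases by assuming
\begin{itemize}
\item[(A4)] $\sigma\ge c\nu$.
\end{itemize}
By (A1), the operators $N\lambda\mathcal M_{gl}$ are bounded and the $N\lambda\mathcal M_{gg}$ are bounded below. Hence $\sigma\asymp\max_i|\mathrm{Cov}(\xi_i)|/\lambda$. In particular (A4) holds, for a suitable $c$, for normal and elliptical laws, and whenever $Px_i$ and $(I-P)x_i$ are independent.

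\begin{theorem}\label{thm:main}
Assume $H_0$ and (A1)--(A4).
\begin{itemize}
\item[(a)] Suppose that $q\ge8$ and
\begin{equation}\label{eq:range}
\frac{r^2}{N\lambda}+\frac r{\sqrt N}=o(\nu),
\end{equation}
which holds whenever $D=o(N^{2/3})$. Then $T^\circ=T-\mu+o_p(\sigma)$ and
\[
\sup_t|\Prob(T\le t)-\Prob(W\le t)|\to0 .
\]
\item[(b)] For any $q>4$, and without \eqref{eq:range},
\[
\sup_t|\Prob(T^\circ\le t)-\Prob(W-\mu\le t)|\to0 .
\]
\end{itemize}
\end{theorem}

The proof is in \ref{app:main}.

\begin{remark}
For two normal groups, $\mu$ and $\sigma^2$ are the parameters $\mu_T$ and $\sigma_T^2$ of \citet[Theorem~1]{prs25}, up to the negligible replacement of $n_g$ by $n_g-1$. Their approximation
\begin{equation}\label{eq:prs}
T\approx\frac{\sigma^2}{2\mu}\,\chi^2\big([2\mu^2/\sigma^2]\big)
\end{equation}
is therefore a two-moment fit to $W$. In fixed dimension it is asymptotically exact only if the non-zero limiting weights of $W$ are all equal, as the Laplace transforms show.
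\end{remark}

\subsection{Nonparametric bootstrap test}

It remains to estimate the law of $W-\mu$. For a symmetric matrix $\Sigma$ with ordered eigenvalues $\lambda_j$ and orthonormal eigenvectors $v_j$, let
\[
\mathcal K(x,y;\Sigma)=\sum_{j\le K<m}\frac{(v_j'x)(v_m'x)(v_j'y)(v_m'y)}{\lambda_j-\lambda_m}.
\]
Algorithm~\ref{alg} splits the sample only to obtain the critical value; $T^\circ$ uses all the data. Its second rejection rule covers alternatives under which the pooled matrix has no eigengap.

\begin{algorithm}[ht]
\caption{Bootstrap test at level $\alpha$}\label{alg}
\begin{enumerate}
\item Compute $T^\circ$ as in Definition~\ref{def:corr}.
\item From the first $\lfloor n_g/2\rfloor$ observations of each group, compute the sample mean $\widehat\theta_g$ and the sample covariance $\widehat\Omega_g$. Put $\widehat\Omega_0=\sum_gn_g\widehat\Omega_g/N$. Let $J_g$ index the other observations.
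\item For $i\ne j$ in $\bigcup_gJ_g$, with $\widehat x_i=x_i-\widehat\theta_{g(i)}$, compute
\[
\widehat H_{ij}=1_{\{g(i)=g(j)\}}\mathcal K(\widehat x_i,\widehat x_j;n_{g(i)}\widehat\Omega_{g(i)})-\mathcal K(\widehat x_i,\widehat x_j;N\widehat\Omega_0).
\]
\item For $i\in J_g$ let $s_i=\pm(n_g/\#J_g)^{1/2}$, with independent fair signs. Let $\widehat c_\alpha$ be the $(1-\alpha)$-quantile of $Q^*=\sum_{i\ne j}s_is_j\widehat H_{ij}$ given the data.
\item Reject $H_0$ if $T^\circ>\widehat c_\alpha$, or if $2\gap(S_0)<\sum_{g=1}^G\gap(S_g)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:boot}
Assume (A1)--(A3) and fix $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] Under $H_0$ and (A4), $\sup_t|\Prob(Q^*\le t\mid\text{data})-\Prob(W-\mu\le t)|\to0$ in probability, and the probability of rejection tends to $\alpha$.
\item[(b)] If $N\lambda\nu^{-1}\max_{1\le g,l\le G}|P_g-P_l|^2\to\infty$, the probability of rejection tends to one.
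\end{itemize}
\end{theorem}

The proof is in \ref{app:boot}. Since $\nu\le\lambda\sqrt D$, part (b) covers all squared distances of larger order than $\sqrt D/N$.

\section{A normal example}\label{sec:ex}

We now show that the correction is needed in the model of \citet{prs25}, with their embedding. Let $G=2$, $K=1$ and $n_1=n_2=n+1$. The groups have two parts in common, and group $g$ has $d_g$ further parts that are structural zeros in the other group. Thus $D=2+d$, where $d=d_1+d_2$. The logratio coordinates are independent and normal. The common coordinate has variance $1$, and the $d_g$ coordinates specific to group $g$ have a fixed variance $\gamma_g\in(0,1)$. If $d\to\infty$ and $d=o(n)$, then $H_0$ and (A1)--(A4) hold, and $\sigma\asymp\sqrt d$.

\begin{theorem}\label{thm:ex}
Let $d\to\infty$, $d=o(n)$ and $\tau_g=\gamma_gd_g/(2-\gamma_g)$. For a variable $W$ with the law in \eqref{eq:W},
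\begin{equation}\label{eq:shift}
T=W-\frac{\tau_1-\tau_2}{n}\Big(\frac{\tau_1}{2-\gamma_1}-\frac{\tau_2}{2-\gamma_2}\Big)+o_p\Big(\sqrt d+\frac{d^2}n\Big).
\end{equation}
Consider the cases (i) $\gamma_1=1/2$, $\gamma_2=3/4$, $d_1=2d_2$, and (ii) $\gamma_2=1/2$, $d_1=0$. In both, $\sup_t|\Prob(T\le t)-\Prob(W\le t)|\to0$ if and only if $D=o(N^{2/3})$. If $D/N^{2/3}\to\infty$, the test based on \eqref{eq:prs} with the true $\mu$ and $\sigma$ has size tending to $1$ in case (i) and to $0$ in case (ii).
\end{theorem}

The proof is in \ref{app:ex}. By Theorem~\ref{thm:boot}, the size of Algorithm~\ref{alg} tends to $\alpha$ throughout this example.

\section{Discussion}\label{sec:disc}

The null distribution of Schott's statistic is a weighted chi-squared law as long as $D=o(N^{2/3})$. Beyond that point the different zero patterns can shift it by more than its standard deviation. The corrected statistic is equivalent to the centred $T$ below the threshold and remains valid above it.

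Our results are asymptotic, and we have not studied finite samples numerically. They require a fixed, known $K$ and an eigengap comparable to the largest eigenvalue, although ties on either side of the gap are allowed. They do not cover effective rank proportional to $N$, where the sample covariance is inconsistent.

\appendix
\section{Null distribution of $T$ and $T^\circ$}

\subsection{Auxiliary results}\label{app:aux}

The symbol $\lesssim$ hides constants that do not depend on $N$, and $N$ is taken large. Besides textbook inequalities, we use three facts.
\begin{itemize}
\item[(F1)] Partial sums $s_k$ of i.i.d.\ vectors in a normed space satisfy $\Prob(\max_{k\le n}\|s_k\|>t)\le9\,\Prob(\|s_n\|>t/30)$ \citep{ms93}.
\item[(F2)] A quadratic polynomial in Gaussian variables with variance one falls in any given interval of length $t$ with probability $O(\sqrt t)$ \citep{cw01}.
\item[(F3)] A martingale $m_k$ with $m_0=0$ and predictable quadratic variation $\langle m\rangle$ satisfies $\E|m_n|\lesssim\E\langle m\rangle_n^{1/2}$ \citep{bg70}.
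\end{itemize}

\paragraph{Notation} By Remark~\ref{rem:inv} we take all means equal to zero and $\lambda=1$. We assume (A1)--(A3) and $\gap(\Omega_0)\ge c$, which is automatic under $H_0$. Put
\[
\vartheta=\max_g|P_g-P_0|,\qquad\nu_*=\nu+\vartheta^2 .
\]
Under $H_0$ we have $\vartheta=0$ and $\nu_*=\nu$.

Fix $g\in\{0,\dots,G\}$, write $n=n_g\asymp N$, and label $I_g$ as $[n]=\{1,\dots,n\}$. After a rotation, $u_i=(a_i',b_i')'$. Here $a_i$ holds the $K$ coordinates of $P_gx_i$ and the dummy variables, and $b_i$ holds the coordinates of $(I-P_g)x_i$. Write
\[
\Phi_i=\E u_iu_i'=\begin{pmatrix}\Lambda_i&C_i'\\C_i&\Gamma_i\end{pmatrix},\qquad E_i=u_iu_i'-\Phi_i,\qquad\zeta_i=b_ia_i'-C_i,
\]
and $\bar\Gamma=n^{-1}\sum_i\Gamma_i$. Then $\|\Phi_i\|\le1$, $\sum_iC_i=0$ and $\Gamma_i\preceq\bar\Gamma/c$. Splitting each $\Omega_l$ along $P_l$ gives $|C_i|\lesssim\vartheta$ and $|\bar\Gamma|\le\nu_*$. For deterministic complex matrices $M$, (A2) and the Minkowski and H\"older inequalities give
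\begin{equation}\label{eq:mom}
\big\||Mu_i|\big\|_{L^q}\lesssim|M\Phi_i^{1/2}|,\qquad|\bar\Gamma^{1/2}M\bar\Gamma^{1/2}|\le\nu_*\|M\| .
\end{equation}
The elementary moment bounds below come from \eqref{eq:mom} and H\"older's inequality, applied to one observation at a time.

Let $\mathcal C$ be the circle of Definition~\ref{def:corr} with $n\Omega_g$ in place of $S_g$. Let $\mathcal D$ be the $cn/8$-neighbourhood of the disc it bounds. On $\mathcal D$ we have $\mathrm{Re}\,z\ge n(\|\bar\Gamma\|+3c/8)$, so $\bar R=(z-n\bar\Gamma)^{-1}$ has norm $O(1/n)$.

\paragraph{The good events} By (A3) and (F1), $\max_k\|\sum_{i\le k}(x_ix_i'-\Omega_{g(i)})\|=o_p(n)$. Hence $\max_i|x_i|^2=o_p(n\min\{1,\nu\})$. The Paley--Zygmund inequality then gives $\max_l\tr\Omega_l=o(n\min\{1,\nu\})$. We can therefore choose a deterministic $\omega$ with
\[
\omega\to0,\qquad\omega=o(\nu),\qquad1\le\max_l\tr\Omega_l=o(\omega n),\qquad\max_i|u_i|^2=o_p(\omega n).
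\]
By Doob's inequality, the partial sums of the $x_i$ and of the $\zeta_i$ are uniformly $o_p(\sqrt\omega\,n)$. Since $\nu^2\le\max_l\tr\Omega_l$, we have $\nu_*/\sqrt n\to0$. Put
\[
\varepsilon=(\nu_*/\sqrt n)^{3/2},\qquad\text{so that}\qquad\sqrt n\,\varepsilon=o(\nu_*).
\]
For $j\in J\subset[n]$ let $\beta_j(J)=b_j'\bar\Gamma b_j+n^{-1}\sum_{l\in J\setminus\{j\}}(b_l'b_j)^2$. Then $\E\beta_j(J)^2\lesssim\nu_*^4=o(n^2\varepsilon^2)$.

Let $\mathcal E_k$ be the event that $\sum_{j\le k}\beta_j([k])^2\le n^3\varepsilon^2$ and that, for all $l\le k$,
\[
\Big\|\sum_{i\le l}E_i\Big\|\le\eta n,\qquad|u_l|^2\le\omega n,\qquad\Big|\sum_{i\le l}\zeta_i\Big|\le\sqrt\omega\,n .
\]
These events decrease in $k$, and $\mathcal E_k$ depends only on $u_1,\dots,u_k$. If $\eta\to0$ slowly enough, then $\Prob(\mathcal E_n)\to1$.

\begin{lemma}\label{lem:fix}
Let $X$ be a real matrix with rows $v_i'$ and let $\Theta$ be complex symmetric. Put $R(w)=(\Theta-X'\diag(w)X)^{-1}$ and $F_i(w)=1-w_i^2v_i'R(w)v_i$. Suppose that $\|R(\mathbf 1)\|\lesssim1/n$, $\|X\|^2\lesssim n$ and $\max_i|v_i|^2\le\omega n$.

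There is a constant $c_0>0$ such that, on $\mathcal B=\{w:|w-\mathbf 1|_\infty\le2c_0\}$, we have $\|R(w)\|\lesssim1/n$, and the Jacobian $\nabla F$ has norm $O(\omega)$ on $\ell^\infty$ and on $\ell^2$. The iterates of $F$ from $\mathbf 1$ converge to its unique fixed point $w$ in $\mathcal B$, which depends analytically on $\Theta$. Moreover $|w-\mathbf 1|_\infty\lesssim\omega$ and, for $\widetilde w\in\mathcal B$ and $|\delta|\le c_0/2$,
\begin{equation}\label{eq:stab}
|\widetilde w-w|\le2|F(\widetilde w)-\widetilde w|,\qquad|F(w+\delta)-w-\nabla F(w)\delta|\lesssim|\delta|^2 .
\end{equation}
\end{lemma}

\begin{proof}
A Neumann series bounds $R$ on $\mathcal B$ when $c_0$ is small, and then $|F-\mathbf 1|_\infty\lesssim\omega$. We have
\[
\partial_jF_i=-2w_i\,v_i'Rv_i\,1_{\{i=j\}}-w_i^2(v_i'Rv_j)^2,\qquad\sum_j|v_i'Rv_j|^2=|XRv_i|^2\lesssim\omega .
\]
So all absolute row and column sums of $\nabla F$ are $O(\omega)$, and $F$ is a contraction of $\mathcal B$ in both norms. This gives the fixed point, its analyticity as a uniform limit, and the first bound in \eqref{eq:stab}. The second is Cauchy's estimate for $s\mapsto F(w+s\delta/|\delta|)-w$, which is bounded in $\ell^2$ on $|s|\le c_0$.
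\end{proof}

Under $H_0$, put $H_{ij}=\langle\xi_i,\mathcal M_{g(i)g(j)}\xi_j\rangle$ and $Q(s)=\sum_{i\ne j}s_is_jH_{ij}$. Call $s\in[-2,2]^N$ \emph{balanced} if $\sum_{i\in I_l}s_i^2=n_l$ for every group $l$.

\begin{lemma}\label{lem:quad}
Assume $H_0$ and (A4), and let $W^\circ=(W-\mu)/\sigma$. Let $\psi$ and $\widetilde\psi$ be bounded functions with three bounded derivatives. Uniformly in balanced $s$ and $\widetilde s$, with $\rho_l=n_l^{-1}\sum_{i\in I_l}s_i\widetilde s_i$,
\begin{align*}
\E\psi(Q(s)/\sigma)&=\E\psi(W^\circ)+o(1),\\
\E\big[\psi(Q(s)/\sigma)\,\widetilde\psi(Q(\widetilde s)/\sigma)\big]&=\E\psi(W^\circ)\,\E\widetilde\psi(W^\circ)+o(1)+O(\max_l|\rho_l|).
\end{align*}
\end{lemma}

\begin{proof}
We may assume $q\le6$. For $i\neq j$, $H_{ij}$ is a sum of $K^2$ terms $a_{ik}a_{jm}\,b_i'Mb_j$ with $\|M\|\lesssim1/N$. Hence $\|H_{ij}\|_{L^{q/2}}\lesssim\nu/N$. By conditioning and Jensen's inequality, the bound persists if $\xi_i$, $\xi_j$ or both are replaced by centred Gaussian matrices with the same covariance.

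Make these replacements one at a time. Both quadratic forms are affine in $\xi_k$. Given $\xi_k$, the part that is linear in $\xi_k$ is a sum of independent centred terms. By the Marcinkiewicz--Zygmund inequality, its $L^{q/2}$ norm is $O(\nu/\sqrt N)$. In a second-order Taylor expansion in these linear parts, the expectations of the first two orders are unchanged by the replacement. The total error is thus $O(N\cdot N^{-q/4})=o(1)$.

For Gaussian $\xi_i$, $Q(s)$ is the form \eqref{eq:W} evaluated at $Z_l=\sum_{i\in I_l}s_i\xi_i$, minus $\sum_is_i^2H_{ii}$. The last sum has mean $\mu$ and variance $O(\nu^2/N)$. This proves the first claim. The matrices associated with $\widetilde s$ can be written as $\rho_lZ_l+(1-\rho_l^2)^{1/2}Z_l^\dagger$, where $Z^\dagger$ is an independent copy of $Z$. Replacing them by $Z_l^\dagger$ changes the form by a centred Gaussian quadratic form of variance $O(\sigma^2\max_l\rho_l^2)$. This proves the second claim.
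\end{proof}

The laws of $W^\circ$ are tight, and by (F2) their distribution functions are uniformly equicontinuous. Convergence for smooth test functions therefore implies uniform convergence of distribution functions, and errors $o_p(\sigma)$ can be neglected.

\subsection{Adding one observation}

In this subsection the weights are computed from the $b_i$ alone. All bounds are uniform in $z\in\mathcal D$.

A \emph{system} is a pair $(k,J)$ with $J\subset[k]$. It contains the observations in $J$ and the population matrices $\Phi_i$ with $i>k$. Let $X$ have rows $u_j'$, $j\in J$. The system is \emph{regular} if
\begin{gather*}
\Big\|\sum_{j\in J}b_jb_j'+\sum_{i>k}\Gamma_i\Big\|\le n\Big(\|\bar\Gamma\|+\frac c4\Big),\qquad\|X\|^2\le2n,\\
\max_{j\in J}|u_j|^2\le\omega n,\qquad\sum_{j\in J}\beta_j(J)^2\le n^3\varepsilon^2 .
\end{gather*}
Regularity is preserved when $J$ shrinks or $k$ grows, and $(k,[k])$ is regular on $\mathcal E_k$.

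For a regular system, let $w$ be the fixed point of Lemma~\ref{lem:fix} for the vectors $b_j$, $j\in J$, and the matrix $z-\sum_{i>k}\Gamma_i$. Put $\Sigma=X'\diag(w)X+\sum_{i>k}\Phi_i$. In terms of its blocks, define
\[
R=(z-\Sigma^{bb})^{-1},\qquad h=R\Sigma^{ba},\qquad V=\begin{pmatrix}I\\h\end{pmatrix},\qquad\phi=\Sigma^{aa}+\Sigma^{ab}h,\qquad y=XV .
\]
We extend $R$ by zero to the $a$-coordinates when needed. Then $\|R\|\lesssim1/n$ and $|V|\lesssim1$. If $\Sigma$ is replaced by $\Sigma_+=\Sigma+\Delta$, block multiplication gives
\begin{equation}\label{eq:id}
R_+-R=R_+\Delta R,\qquad V_+-V=R_+\Delta V,\qquad\phi_+-\phi=V'\Delta V_+ .
\end{equation}

We consider two moves from a regular system $(k,J)$.
\begin{itemize}
\item Move A, for $k\notin J$, leads to $(k-1,J)$. We put $U=\Phi_k^{1/2}$.
\item Move B, for $i\in[k]\setminus J$, leads to $(k,J\cup\{i\})$. We put $U=u_i$.
\end{itemize}
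For a matrix $v$ with rows $v_j'$, write $|v|_4=(\sum_j|v_j|^4)^{1/4}$. Let $t=XRU$, $\ft=|t|_4$ and $\fy=|y|_4$. We claim that, in both moves,
\begin{equation}\label{eq:t}
\E\big[\ft^4\mid(u_j)_{j\in J}\big]\lesssim\sum_{j\in J}|\bar\Gamma^{1/2}Rb_j|^4\lesssim\varepsilon^2/n .
\end{equation}
The first inequality follows from \eqref{eq:mom}. For the second, $zR=I+R\Sigma^{bb}$ gives
\[
(z-w_j|b_j|^2)Rb_j=b_j+R\Big(\sum_{l\in J\setminus\{j\}}w_lb_l(b_l'b_j)+\sum_{i>k}\Gamma_ib_j\Big).
\]
The vector in brackets has squared norm $O(n^2\beta_j(J))$. Hence $|\bar\Gamma^{1/2}Rb_j|^2\lesssim\beta_j(J)/n^2$, and \eqref{eq:t} follows from regularity.

The next lemma is the reason for the choice of weights. To first order, the two moves act through the same linear function of $UU'$.

\begin{lemma}\label{lem:step}
A regular system determines a linear map $M\mapsto\delta(M)\in\mathbb C^J$ with $|\delta(UU')|\lesssim|XRU|_4^2$ for every $U$. If a move leads to a regular system, marked by $+$, then with $M=UU'$,
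\begin{align*}
\phi_+-\phi&=V'MV+y'\diag(\delta(M))y+\varrho_1,\\
V_+-V&=RMV+RX'\diag(\delta(M))y+\varrho_2,
\end{align*}
where
\begin{align*}
|\varrho_1|&\lesssim(\ft^4+\ft^2/n)\fy^2+\ft^3\fy\,|U'V|+(\vartheta^2+\omega^2+|h|^2)/n,\\
|\varrho_2|&\lesssim n^{-1/2}\{(\ft^3+\ft^2/n)\fy+\ft^3|U'V|\}+\nu_*/n^2 .
\end{align*}
In move B we also have $\ft^2\lesssim\omega$ and
\begin{equation}\label{eq:cav}
|w_i^+V_+'u_i-V'u_i|\lesssim\ft^3\fy .
\end{equation}
\end{lemma}

\begin{proof}
In move B, $\ft^2\le|XRu_i|^2\lesssim\omega$. In move A, $\ft=o(1)$ by \eqref{eq:t}. Let $\delta=(w_j^+-w_j)_{j\in J}$, and mark by $*$ the quantities of $\Sigma_*=\Sigma+X'\diag(\delta)X$. Then $\Sigma_+=\Sigma_*+sUU'$, with $s=1$ in move A and $s=w_i^+$ in move B. With $\Upsilon=(s^{-1}I-U'R_*U)^{-1}$, the Woodbury formula and \eqref{eq:id} give
\begin{equation}\label{eq:wood}
\begin{gathered}
R_+=R_*+R_*U\Upsilon U'R_*,\qquad V_+=V_*+R_*U\Upsilon U'V_*,\\
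\phi_+=\phi_*+V_*'U\Upsilon U'V_* .
\end{gathered}
\end{equation}
In move A, $\Upsilon=I+U'R_+U=I+O(1/n)$. In move B, the equation $s=1-s^2u_i'R_+u_i$ is equivalent to $1/s=1+u_i'R_*u_i$, so $\Upsilon=1$ exactly.

\emph{The change in the weights.} Apply the first bound of \eqref{eq:stab} to the new system. As trial point take the old weights, completed in move B by $1/(1+u_i'Ru_i)$. The residual vanishes in the added coordinate, and by the Woodbury formula it is $O(|t_j|^2)$ in coordinate $j\in J$. Hence $|\delta|\lesssim\ft^2$. Consequently $t_*=XR_*U$ satisfies
\[
|t_*-t|=|XR_*X'\diag(\delta)t|\lesssim\ft^3 .
\]
Let $F$ be the map of the old system. By \eqref{eq:wood}, the new equations for $j\in J$ are
\[
w_j+\delta_j=F_j(w+\delta)-(w_j+\delta_j)^2\,t_{*j}'\Upsilon t_{*j}.
\]
Define $\delta(M)=-(I-\nabla F(w))^{-1}(w_j^2\,u_j'RMRu_j)_{j\in J}$. Since $u_j'RUU'Ru_j=t_j't_j$, this map has the stated bound, and the second bound of \eqref{eq:stab} gives
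\[
|\delta-\delta(M)|\lesssim\ft^4+\ft^2/n .
\]

\emph{The change in $\phi$ and $V$.} By \eqref{eq:id} and H\"older's inequality,
\begin{align*}
\phi_*-\phi&=y'\diag(\delta)y+O(\ft^4\fy^2),\\
V_*-V&=RX'\diag(\delta)y+O(n^{-1/2}\ft^4\fy),\\
U'(V_*-V)&=t_*'\diag(\delta)y=O(\ft^3\fy),\\
(R_*-R)U&=R_*X'\diag(\delta)t=O(n^{-1/2}\ft^3).
\end{align*}
Insert these in \eqref{eq:wood}, replace $\delta$ by $\delta(M)$, and use $|RU|\lesssim n^{-1/2}$. This proves both expansions when $\Upsilon=I$.

In move A there are two further terms. The first is $V_*'\Phi_kR_+\Phi_kV_*$. It is $O(|C_k+\Gamma_kh_*|^2/n)$, and $|h_*-h|\lesssim|\delta|_\infty\lesssim\omega$. The second is $R_*\Phi_kR_+\Phi_kV_*$, which is $O(\|\Gamma_k\|/n^2)$. Both are within the stated bounds. Finally, in move B, \eqref{eq:wood} gives $w_i^+V_+'u_i=V_*'u_i$, and \eqref{eq:cav} follows.
\end{proof}

\begin{lemma}\label{lem:y}
For every system, $\E[\fy^4\,1_{\{\mathrm{regular}\}}]\lesssim n$.
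\end{lemma}

\begin{proof}
Fix $k$ and call this expectation $m(J)$. For $i\in J$, apply \eqref{eq:cav} to move B from $(k,J\setminus\{i\})$. That system is independent of $u_i$, and it is regular when $(k,J)$ is. Using $\ft^{12}\lesssim\omega^4\ft^4$ and \eqref{eq:t}, we get
\[
m(J)\le C\sum_{i\in J}\Big\{1+\frac{\omega^4\varepsilon^2}{n}\,m(J\setminus\{i\})\Big\}
\]
for a constant $C$. Once $C\omega^4\varepsilon^2\le1/2$, induction on the size of $J$ gives $m(J)\le2Cn$.
\end{proof}

Let $A$ be the matrix with rows $a_i'$, $i\in[n]$.

\begin{lemma}\label{lem:Y}
For the system $(n,[n])$, put $Y=\phi-A'A$. Then $|Y|\lesssim\omega n$ on $\mathcal E_n$, and
\begin{gather}
\E\Big[1_{\mathcal E_n}\Big|Y-\sum_{i\ne j}\zeta_i'\bar R\zeta_j\Big|\Big]=o(\nu_*)+O(\vartheta^2),\label{eq:Y}\\
\big(n^{-1}\E[1_{\mathcal E_n}|y-A|_4^4]\big)^{1/4}=o(\nu_*).\label{eq:yA}
\end{gather}
\end{lemma}

\begin{proof}
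Recall that $\sum_iC_i=0$ and that the weights are $1+O(\omega)$. So on $\mathcal E_n$, in the systems $(n,[n])$ and $(n,[n]\setminus\{i\})$, the block $\Sigma^{ba}$ is a partial sum of the $\zeta_j$ up to $O(\omega n)$. The same holds on $\mathcal E_{k-1}$ in the system $(k,[k-1])$. In all these cases
\begin{equation}\label{eq:h}
|h|\lesssim\sqrt\omega .
\end{equation}
Hence $Y=A'\diag(w-\mathbf 1)A+\Sigma^{ab}h=O(\omega n)$.

For \eqref{eq:yA}, let $V$ and $h$ belong to $(n,[n]\setminus\{i\})$ and write
\[
y_i-a_i=(1-w_i)y_i+(w_iy_i-V'u_i)+h'b_i .
\]
Take fourth moments on $\mathcal E_n$ and average over $i$. The first two terms contribute $O(\omega^4)$, by \eqref{eq:t}, \eqref{eq:cav} and Lemma~\ref{lem:y}. The third contributes $O(\omega^2\nu_*^2)$, by \eqref{eq:h} and the independence of $h$ and $b_i$. Since $\omega=o(\nu_*)$, this proves \eqref{eq:yA}.

For \eqref{eq:Y}, we pass through the systems $(k,[k])$, $k=0,\dots,n$. At $k=0$ we have $h=0$ and $\phi=\sum_i\Lambda_i$. Both $(k-1,[k-1])$ and $(k,[k])$ are one move away from $(k,[k-1])$. Subtracting the two expansions of Lemma~\ref{lem:step}, we find that on $\mathcal E_k$ the $k$-th increments of $\phi$ and of $V$ are
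\begin{equation}\label{eq:inc}
V'E_kV+y'\diag(\delta(E_k))y\qquad\text{and}\qquad RE_kV+RX'\diag(\delta(E_k))y,
\end{equation}
plus remainders. In \eqref{eq:inc}, everything except $E_k$ belongs to $(k,[k-1])$; we write $h_k$ for the matrix $h$ of that system. Multiplied by $1_{\mathcal E_{k-1}}$, each of the four terms is a martingale difference.

By \eqref{eq:t}, \eqref{eq:h}, Lemma~\ref{lem:y} and H\"older's inequality, the remainders of both moves satisfy
\[
\sum_k\E[1_{\mathcal E_k}|\varrho_1|]\lesssim\sqrt n\,\varepsilon+\vartheta^2+\omega,\qquad\sum_k\E[1_{\mathcal E_k}|\varrho_2|]\lesssim\varepsilon+\nu_*/n .
\]
The conditional second moment of $|\delta(E_k)|$ is $O(\varepsilon^2/n)$. So the two martingales that contain it have $L^2$ norms $O(\sqrt n\,\varepsilon)$ and $O(\varepsilon)$.

We next approximate $h_k$ by $\bar h_k=\bar R\sum_{j<k}\zeta_j$. The difference $RE_kV-\bar R\zeta_k$ is the conditionally centred version of
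\[
(R-\bar R)b_ku_k'V+\bar Rb_kb_k'h_k ,
\]
and $\|R-\bar R\|\lesssim(\eta+\omega)/n$ on $\mathcal E_{k-1}$. After multiplication by $\bar\Gamma^{1/2}$, its conditional second moment is $O((\eta^2+\omega)\nu_*^2/n^2)$, by \eqref{eq:mom} and \eqref{eq:h}. The single move A that separates $(k,[k-1])$ from $(k-1,[k-1])$ changes $\bar\Gamma^{1/2}h$ by $O(\nu_*/n+\varepsilon)$, by Lemma~\ref{lem:step}, \eqref{eq:t} and $\fy\lesssim\sqrt n$. Doob's inequality now gives
\begin{equation}\label{eq:hlin}
\E\max_k1_{\mathcal E_{k-1}}|\bar\Gamma^{1/2}(h_k-\bar h_k)|=o\Big(\frac{\nu_*}{\sqrt n}\Big),\qquad\E\max_k|\bar\Gamma^{1/2}\bar h_k|\lesssim\frac{\nu_*}{\sqrt n}.
\end{equation}

It remains to sum
\[
V'E_kV=(a_ka_k'-\Lambda_k)+h_k'\zeta_k+\zeta_k'h_k+h_k'(b_kb_k'-\Gamma_k)h_k .
\]
The conditional variance of the last term is $O(\omega|\bar\Gamma^{1/2}h_k|^2)$. That of $(h_k-\bar h_k)'\zeta_k$ is $O(|\bar\Gamma^{1/2}(h_k-\bar h_k)|^2)$. By (F3) and \eqref{eq:hlin}, both sums are $o(\nu_*)$ in $L^1$. The other terms, together with the initial value $\sum_i\Lambda_i$, add up to $A'A+\sum_{i\ne j}\zeta_i'\bar R\zeta_j$.
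\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proposition}\label{prop}
Under the assumptions of \ref{app:aux}, with $l$ ranging over the groups contained in $I_g$,
\[
f_g^\circ=\sum_l\Big(1+\frac1{n_l}\Big)\tr(P_gS_l)+O_p(\nu_*).
\]
Under $H_0$, the last term equals $\sum_{i\ne j\in I_g}\langle\xi_i,L_g^{-1}\xi_j\rangle+o_p(\nu)$.
\end{proposition}

\begin{proof}
We work on $\mathcal E_n$, with the quantities of the system $(n,[n])$. Since $\|X'X-\sum_i\Phi_i\|\le\eta n$, we have $\|(\Theta(z)-X'X)^{-1}\|\lesssim1/n$ within distance $cn/8$ of $\mathcal C$. By Lemma~\ref{lem:fix}, the iteration \eqref{eq:iter} converges there to an analytic $\widehat w$ with entries $1+O(\omega)$. Also $\|S_g-n\Omega_g\|=o(n)$, so we may replace $\widehat{\mathcal C}$ by $\mathcal C$.

\emph{Step 1: reduction to the weights $w$.} Consider
\[
\Psi(v)=\log\det\big(\Theta(z)-X'\diag(v)X\big)+\sum_i(1-1/v_i-\log v_i).
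\]
If $F$ is the map in \eqref{eq:iter}, then $\partial_i\Psi=(F_i(v)-v_i)/v_i^2$. Thus $\widehat w$ is a stationary point of $\Psi$. On the segment from $w$ to $\widehat w$, the Hessian is $-I+O(\omega)$ in operator norm.

Let $\Theta_a=\diag(zI_K,0)$. Block inversion gives $(\Theta-\Sigma)^{-1}=R+V(\Theta_a-\phi)^{-1}V'$. By the equations for $w$, it follows that $\nabla\Psi(w)=-e$, where $e_i=y_i'(\Theta_a-\phi)^{-1}y_i$. Hence $\widehat w-w=-e+O(\omega|e|)$ and
\[
\Psi(\widehat w)-\Psi(w)=\tfrac12e'e+O(\omega|e|^2).
\]

Put $\Pi(z)=\exp\Psi(\widehat w(z))$. By stationarity and \eqref{eq:iter},
\[
\frac z\Pi\frac{d\Pi}{dz}=\tr\big[(\Theta-X'\diag(\widehat w)X)^{-1}\Theta\big]=\text{constant}+\sum_i\frac1{\widehat w_i}.
\]
The Schur determinant formula gives $\Pi=\Pi_b\,\det(\Theta_a-A'A)\,e^\chi$, where
\begin{align*}
\Pi_b&=\det(z-\Sigma^{bb})\exp\sum_i(1-1/w_i-\log w_i),\\
\chi&=\log\det\big(I-(\Theta_a-A'A)^{-1}Y\big)+\Psi(\widehat w)-\Psi(w).
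\end{align*}
The factor $\Pi_b$ is analytic and has no zeros in $\mathcal D$. The second factor is a constant multiple of $\det(z-S^a)$, where $S^a$ is the $K\times K$ block of $S_g$ on the range of $P_g$. Its zeros lie inside $\mathcal C$. The function $\chi$ is single-valued and analytic near $\mathcal C$, since $|Y|\lesssim\omega n$ and $\Psi(\widehat w)-\Psi(w)$ is the integral of $\nabla\Psi$ along a segment. The residue theorem and an integration by parts yield
\begin{gather}
f_g^\circ=\tr(P_gS_g)-\cint_{\mathcal C}\chi\,dz,\label{eq:fchi}\\
-\chi=\tr[(\Theta_a-A'A)^{-1}Y]-\tfrac12e'e+O(\omega|Y|/n+\omega|e|^2).\nonumber
\end{gather}

\emph{Step 2: the integrals.} The circle has length $O(n)$, and we integrate bounds on expectations by Fubini's theorem. The double sum in \eqref{eq:Y} has $L^2$ norm $O(\nu_*)$, so $\E[1_{\mathcal E_n}|Y|]\lesssim\nu_*$. Lemma~\ref{lem:y} gives $\E[1_{\mathcal E_n}|e|^2]\lesssim1/n$. The error term in $\chi$ therefore contributes $o_p(\nu_*)$.

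The trace term contributes $O_p(\nu_*)$. Up to $o_p(\nu_*)$, we may replace $A'A$ in it by $\sum_i\Lambda_i$, which does not couple the scores with the dummy variables. Under $H_0$ we may also replace $Y$ by the double sum in \eqref{eq:Y}. The block of the dummy variables is then analytic in $\mathcal D$ and integrates to zero. In an eigenbasis of $\Omega_g$, the residues of the other block add up to $\sum_{i\ne j}\langle\xi_i,L_g^{-1}\xi_j\rangle$.

Finally, let $e_i^0=a_i'(\Theta_a-A'A)^{-1}a_i$. By H\"older's inequality,
\[
n\,|e'e-(e^0)'e^0|\lesssim n^{-1}(|y-A|_4+\omega|A|_4)(|y|_4+|A|_4)^3 .
\]
By \eqref{eq:yA} and Lemma~\ref{lem:y}, the expectation of this on $\mathcal E_n$ is $o(\nu_*)$. Let $\widetilde a_i\in\mathbb R^K$ be the coordinates of $P_g(x_i-\bar x_{g(i)})$. The shift invariance of Remark~\ref{rem:inv} gives
\[
e_i^0=\widetilde a_i'(z-S^a)^{-1}\widetilde a_i-1/n_{g(i)} .
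\]
The square of the first term is $O(z^{-2})$ at infinity and has all its poles inside $\mathcal C$, so its integral vanishes. Hence
\[
-\frac12\cdot\cint_{\mathcal C}(e^0)'e^0\,dz=\sum_i\frac{|\widetilde a_i|^2}{n_{g(i)}}=\sum_l\frac{\tr(P_gS_l)}{n_l}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(b) Under $H_0$ the trace terms of Proposition~\ref{prop} cancel in $T^\circ$. Hence $T^\circ=Q(\mathbf 1)+o_p(\nu)$, and Lemma~\ref{lem:quad} applies.

(a) Since $r\le D$ and $r\le\sqrt D\,\nu$, the condition $D=o(N^{2/3})$ implies \eqref{eq:range}. Note also that $\nu\le r$, $\nu^2\le r$ and $r\le n$. Put $\Xi=\sum_i\zeta_i$, $\Delta_i=b_ib_i'-\Gamma_i$ and $\Delta=\sum_i\Delta_i$.

With unit weights, the factorization that led to \eqref{eq:fchi} gives
\[
f(S_g)=\tr(PS_g)-\cint_{\mathcal C}\log\det\big(I-(\Theta_a-A'A)^{-1}Y_1\big)\,dz,
\]
where $Y_1=\Xi'(z-n\bar\Gamma-\Delta)^{-1}\Xi$. We have $\sup_z|Y_1|\lesssim|\Xi|^2/n=O_p(r)$ and $A'A-\sum_i\Lambda_i=O_p(\sqrt n)$. So we may linearize the logarithm and replace $A'A$ by $\sum_i\Lambda_i$, at a cost $O_p(r^2/n+r/\sqrt n)$. On $\mathcal E_n$,
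\[
Y_1=\Xi'\bar R\Xi+\Xi'\bar R\Delta\bar R\Xi+O(|\Delta\bar R\Xi|^2/n).
\]

Let $v_i=\Delta_i\bar R\zeta_i$. As $q\ge8$, we have $|\E v_i|\lesssim r/n$ and $\E|v_i|^2\lesssim r^3/n^2$. Products of centred factors with distinct indices are orthogonal unless their index sets coincide. Therefore
\[
\E|\Delta\bar R\Xi|^2\lesssim\E\Big|\sum_iv_i\Big|^2+\sum_{i\ne j}\E|\Delta_j\bar R\zeta_i|^2\lesssim r^2+\frac{r^3}n+r\nu^2\lesssim r^2 .
\]
Next, split $\Xi'\bar R\Delta\bar R\Xi=\sum_{i,j,l}\zeta_i'\bar R\Delta_j\bar R\zeta_l$ according to which indices coincide.
\begin{itemize}
\item Distinct indices give $L^2$ norm $O(\nu^2/\sqrt n)$, since each term has $L^2$ norm $O(\nu^2/n^2)$.
\item For $i=l\ne j$, the sum over $j$ is conditionally centred and has $L^2$ norm $O(\nu^2n^{-3/2})$. The total is $O(\nu^2/\sqrt n)$.
\item The case $i=j\ne l$ gives $\sum_{i\ne l}v_i'\bar R\zeta_l$. Separating $v_i$ into its mean and its centred part bounds the second moment by $O(r^2/n+r^3/n^2)$. The case $j=l\ne i$ is the transpose.
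\item The case $i=j=l$ gives $L^1$ norm $O(r^2/n)$.
\end{itemize}
Taking residues as before,
\[
f(S_g)=\tr(PS_g)+\sum_{i,j\in I_g}\langle\xi_i,L_g^{-1}\xi_j\rangle+O_p(r^2/n+r/\sqrt n).
\]
Thus $T=Q(\mathbf 1)+\sum_iH_{ii}+o_p(\nu)$. The sum $\sum_iH_{ii}$ has mean $\mu$ and variance $O(r^2/N)=o(\nu^2)$. So $T-\mu=Q(\mathbf 1)+o_p(\nu)$, and both claims follow as in (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:boot}}\label{app:boot}

\begin{proof}
We first compare the estimated and the true kernels, under the assumptions of \ref{app:aux}. Fix $g\in\{0,\dots,G\}$ and let $\widehat P$ be the leading projector of $\widehat\Omega_g$. We have $\|\widehat\Omega_g-\Omega_g\|=o_p(1)$ and $\max_l|\widehat\theta_l|^2=o_p(\omega)$. The block $(I-P_g)\widehat\Omega_gP_g$ is centred and has second moment $o(\omega)$. The $\sin\Theta$ theorem of \citet{dk70}, applied to $\widehat\Omega_g$ and its block diagonal part, gives $\|\widehat P-P_g\|^2=o_p(\omega)$.

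Put $R_1=P_g(z-n\Omega_g)^{-1}$ and $R_2=(I-P_g)(z-n\Omega_g)^{-1}$. Then
\[
\mathcal K(x,y;n\Omega_g)=\cint_{\mathcal C}(x'R_1y)(x'R_2y)\,dz .
\]
With probability tending to one, the same formula holds for $\widehat\Omega_g$, with matrices $\widehat R_1$ and $\widehat R_2$. Both differ from their population versions by $o_p(1/n)$ in operator norm, uniformly on $\mathcal C$. Moreover $\widehat R_1-R_1$ has rank at most $2K$, and
\[
\|\widehat R_2P_g\|=o_p(\sqrt\omega/n),\qquad\|P_g\widehat R_2P_g\|=o_p(\omega/n).
\]
Splitting $\Omega_g^{1/2}$ along $P_g$ and using \eqref{eq:mom}, we obtain
\[
|\Omega_g^{1/2}(\widehat R_2-R_2)\Omega_g^{1/2}|=o_p(\nu_*/n),\qquad\|\widehat R_2\Omega_g^{1/2}\|=O_p(\sqrt{\nu_*}/n).
\]
Condition on the first halves, and let $i\ne j$ in $I_g$ belong to the second halves. In $L^4$, the factors $x_i'R_1x_j$ and $x_i'R_2x_j$ are $O(1/n)$ and $O(\nu_*/n)$. By the bounds above, passing to $\widehat x_i'\widehat R_1\widehat x_j$ and $\widehat x_i'\widehat R_2\widehat x_j$ changes them by $o_p(1/n)$ and $o_p(\nu_*/n)$. So, in conditional $L^2$, the true kernel is $O(\nu_*/n)$ and the estimated kernel differs from it by $o_p(\nu_*/n)$.

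The products $s_is_j$, $i<j$, are orthogonal. It follows that $\E[(Q^*)^2\mid\text{data}]=O_p(\nu_*^2)$, and therefore $\widehat c_\alpha=O_p(\nu_*)$. Under $H_0$ we have $\mathcal K(x_i,x_j;n\Omega_g)=\langle\xi_i,L_g^{-1}\xi_j\rangle$, so that
\[
\E[(Q^*-Q(s))^2\mid\text{data}]=o_p(\nu^2),
\]
where $s$ is extended by zero to the first halves.

(a) The vector $s$ is balanced. For an independent copy $\widetilde s$ we have $\E|\rho_l|\lesssim N^{-1/2}$. By Lemma~\ref{lem:quad}, the variable $\E[\psi(Q(s)/\sigma)\mid\text{data}]$ has mean $\E\psi(W^\circ)+o(1)$ and variance $o(1)$. This proves the uniform approximation. The law of $W$ is continuous, so Theorem~\ref{thm:main}(b) gives $\Prob(T^\circ>\widehat c_\alpha)\to\alpha$. Since $\gap(S_g)=n_g\gap(\Omega_g)+o_p(N)$ for all $g$, the second rule rejects with probability tending to zero.

(b) Passing to subsequences, we may assume that $\gap(\Omega_0)$ converges. If the limit is zero, the second rule rejects with probability tending to one. Otherwise Proposition~\ref{prop} applies, after decreasing $c$, and
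\[
T^\circ=\sum_{l=1}^G(1+1/n_l)\tr\{(P_l-P_0)S_l\}+O_p(\nu_*).
\]
Because $\tr\{(P_l-P_0)\Omega_l\}\ge\gap(\Omega_l)|P_l-P_0|^2/2$, the mean of the sum is at least a constant times $N\vartheta^2$. The matrix $P_l-P_0$ has rank at most $2K$, and $|P_l(P_l-P_0)P_l|\le\vartheta^2$. Hence
\[
|\Omega_l^{1/2}(P_l-P_0)\Omega_l^{1/2}|\lesssim\vartheta^2+\vartheta\sqrt\nu ,
\]
and the sum has standard deviation $O(\sqrt N\vartheta^2+\vartheta\sqrt{N\nu})$. By assumption $N\vartheta^2/\nu\to\infty$. So this standard deviation, $\nu_*$ and $\widehat c_\alpha$ are all negligible compared with $N\vartheta^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ex}}\label{app:ex}

\begin{proof}
Write $\mathrm{err}$ for any term that is $o_p(\sqrt d+d^2/n)$; this includes $O_p(d/\sqrt n)$. The matrix $S_g$ is Wishart with $n$ degrees of freedom. Its entry on the common coordinate is $\alpha_g\sim\chi^2_n$, its cross block is $\sqrt{\alpha_g}\,b_g$, and its remaining block is $b_gb_g'+B_g$. Here $b_g\sim\mathcal N(0,\gamma_gI_{d_g})$, $B_g$ is Wishart with $n-1$ degrees of freedom and scale $\gamma_gI_{d_g}$, and the three are independent.

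The remaining blocks of the two groups occupy disjoint coordinates. So, with probability tending to one, the largest eigenvalue $z$ of $S_1$, $S_2$ or $S_0$ satisfies
\[
z=\sum_g\frac{\alpha_g}{1-b_g'(z-B_g)^{-1}b_g},
\]
where the sum runs over the groups involved. Also $z=z_0+o_p(n)$, with $z_0=n$ for one group and $z_0=2n$ for the pooled sample. Put $\ell_g=z_0-n\gamma_g$.

We have $|b_g|^2=\gamma_gd_g+O_p(\sqrt d)$. If $d_g\geq1$, let $\Delta=B_g-n\gamma_gI$ and $v=b_g/|b_g|$, which are independent. Then
\[
\|\Delta\|=o_p(n),\qquad v'\Delta v=O_p(\sqrt n),\qquad|\Delta v|^2=\gamma_g^2nd_g+o_p(nd).
\]
Expanding the resolvent to second order in $\Delta$ gives
\[
b_g'(z-B_g)^{-1}b_g=\frac{|b_g|^2}{z-n\gamma_g}+\frac{n\gamma_g^3d_g^2}{\ell_g^3}+\frac{\mathrm{err}}n ,
\]
and hence
\[
z=\sum_g\Big(\alpha_g+\frac{n|b_g|^2}{z-n\gamma_g}+\frac{nz_0\gamma_g^2d_g^2}{\ell_g^3}\Big)+\mathrm{err}.
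\]
In particular $z-z_0=\sum_gn\gamma_gd_g/\ell_g+O_p(\sqrt n)+o_p(d)$. Substituting this back,
\[
z=\sum_g\Big(\alpha_g+\frac{n|b_g|^2}{\ell_g}\Big)+\Big\{nz_0\sum_g\frac{\gamma_g^2d_g^2}{\ell_g^3}-n^2\sum_g\frac{\gamma_gd_g}{\ell_g^2}\sum_l\frac{\gamma_ld_l}{\ell_l}\Big\}+\mathrm{err}.
\]
The term in braces vanishes for one group. For the pooled sample it equals
\[
\frac{\tau_1-\tau_2}{n}\Big(\frac{\tau_1}{2-\gamma_1}-\frac{\tau_2}{2-\gamma_2}\Big).
\]
This proves \eqref{eq:shift} with $W=\sum_g|b_g|^2\{(1-\gamma_g)^{-1}-(2-\gamma_g)^{-1}\}$, which has the law in \eqref{eq:W}.

Here $\mu\asymp\sigma^2\asymp d$. After centring by $\mu$ and scaling by $\sigma$, both $W$ and the law in \eqref{eq:prs} tend to the standard normal law. The deterministic shift in \eqref{eq:shift} is $8d_2^2/(3375n)$ in case (i) and $-2d_2^2/(27n)$ in case (ii). Divided by $\sigma$, it has exact order $d^{3/2}/n$. The remaining claims follow by passing to subsequences on which $d^{3/2}/n$ converges in $[0,\infty]$.
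\end{proof}

\end{document}
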